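# Distributed Multi-Agent Bandits with Collision under Arbitrary Asynchrony

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider distributed multi-agent bandits with collisions in which an oblivious adversary chooses both the rewards and the set of agents active in each round. Rewards may differ across agents, there may be more agents than arms, and no agent is told who else is active. We give an algorithm, using collision feedback and a shared random seed, whose regret against any class of $N$ joint policies is $\sqrt{NT}\cdot\mathrm{poly}(M,\log NT)$ for $M$ agents and horizon $T$. The optimal $\sqrt T$ rate is therefore attainable, up to logarithms, under every activation pattern. We also prove that distributed agents must incur regret $2^{\Omega(M)}\sqrt T$ against the best fixed assignment, even with known rewards, on instances where a central controller needs only $O(\sqrt{MT\log K})$ with $K$ arms. For fixed $K$ and large $M$ and $T$, the minimax regret is thus $2^{\Theta(M)}\sqrt T$ up to logarithmic factors.

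## 1 Introduction

In a multi-agent multi-armed bandit (MMAB) with collisions, $M$ agents repeatedly choose among $K$ arms, and agents on the same arm earn nothing. The model describes radio devices that share channels without a coordinator. Its basic question is how much the missing coordinator costs.

For synchronized agents the cost is small. Deliberate collisions carry messages, so distributed agents can reproduce centralized learning (Boursier and Perchet 2019; Wang et al. 2020; Zhou et al. 2025). These protocols rely on the receiver being present when the sender transmits. Real devices are active only when they have traffic.

Existing guarantees for such devices restrict the activation pattern. Agents are active periodically, independently with fixed probabilities, or during one interval each. Zhou et al. (2025), who treat the periodic case, name robust guarantees for decentralized asynchronous systems as a key open problem. Arroues-Paykin, Boursier and Perchet (2026) describe decentralization as a major open challenge even for independent activations with unequal probabilities.

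This paper removes all assumptions on the activation pattern and the reward distributions, and determines the cost of decentralization that remains.

**Table 1: Regret under collisions.** Only the dependence on $T$ and on the gap $\Delta$ is shown. Benchmarks and side assumptions differ between rows.

| Work | Activations | Rewards | Coordination | Regret |
|---|---|---|---|---|
| Gan (2026) | always active | adversarial | distributed | $\tilde O(\sqrt T)$ |
| Zhou et al. (2025) | periodic | i.i.d. | distributed | $O_\Delta(\log T)$ |
| Fan et al. (2025) | one interval each | i.i.d. | distributed | $\tilde O(\sqrt T+\Delta^{-2})$ |
| Dakdouk (2022) | independent | i.i.d. | explicit messages | $O(T^{2/3})$ |
| Richard et al. (2024) | independent, equal rates | i.i.d. | centralized | $\tilde O(\sqrt T)$ |
| **This paper** | **arbitrary** | **adversarial, agent-dependent** | **distributed** | $\tilde O(\sqrt T)$ |

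The contributions are as follows.

**(i)** We give a distributed algorithm, `Ladder`, with $\tilde O(\sqrt T)$ regret under arbitrary activations and rewards (Theorem 1). To our knowledge, no sublinear bound was known in this model.

**(ii)** We prove that the regret of every distributed algorithm is exponentially larger in $M$ than the centralized regret (Theorem 3). Near-centralized performance, familiar from the synchronous model, is therefore impossible under general asynchrony.

**(iii)** We develop two tools. One is a bandit learner whose exploration schedule is fixed in advance. The other lets agents agree on a decision through single collisions, without acknowledgments or knowledge of who is listening.

## 2 Related Work

Boursier and Perchet (2024) survey the area. For synchronized agents and adversarial rewards, Alatur, Levy and Krause (2020) obtained regret $\tilde O(T^{2/3})$, and Bubeck et al. (2020) obtained $\tilde O(\sqrt T)$ for two agents. Gan (2026) reached $\tilde O(\sqrt T)$ for all $M<K$, without collision feedback or shared randomness. All three require every agent to be active in every round.

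Independent activations were introduced by Bonnefoi et al. (2017) and analyzed by Dakdouk (2022) and by Richard, Boursier and Perchet (2024). The benchmark there is the best fixed assignment of agents to arms, which is NP-hard to compute for unequal probabilities (Arroues-Paykin et al. 2026). Arrivals and departures are studied by Rosenski, Shamir and Szlak (2016) and by Fan et al. (2025). The latter need no common clock and compete with the best arms for the current number of agents. Adversarial activations appear in cooperative online learning (Cesa-Bianchi, Cesari and Monteleoni 2020; van der Hoeven, Hadiji and van Erven 2022), where agents have a message network and do not collide.

Several earlier ideas enter our construction. Random thresholds that rarely change a decision come from Kalai and Vempala (2005). Constant regret to a favored expert is due to Even-Dar et al. (2008); see also Kapralov and Panigrahy (2011). Rebalancing local slack comes from distributed threshold monitoring (Sharfman, Schuster and Keren 2006). The potential in Lemma 8 smooths the subset invariant of the carpool problem (Ajtai et al. 1998). Publicly guessing a message and privately verifying it is standard in communication complexity. The lower bound uses an inequality of Hadar et al. (2019).

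## 3 Model

There are $M\ge2$ agents, $K\ge2$ arms and $T$ rounds, with no relation assumed between $M$ and $K$. Before play, an adversary fixes active sets $\mathcal M(t)\subseteq[M]$ and rewards $X_t^{(m)}(k)\in[0,1]$.

In round $t$, each agent $m\in\mathcal M(t)$ pulls an arm $k$. It observes the indicator $\eta_t(k)$ that another active agent pulled $k$, and its reward
$$r_t^{(m)}=X_t^{(m)}(k)\,(1-\eta_t(k)).$$
Inactive agents observe nothing and have $r_t^{(m)}=0$. Each agent knows its index, the round number, $M$, $K$ and $T$. The agents share a random seed, drawn independently of the adversary's choices, and have no message channel.

A *joint policy* is a map $\pi:[T]\times[M]\to[K]$. Its value $V(\pi)$ is the total reward earned when each active agent $m$ pulls $\pi(t,m)$ in each round $t$. The regret against a known class $\Pi$ of $N$ joint policies is
$$R(T)=\max_{\pi\in\Pi}V(\pi)-\mathbb E\sum_{t=1}^T\sum_{m=1}^M r_t^{(m)}.$$
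The main example is the class of all $K^M$ *fixed assignments*, which do not depend on $t$.

## 4 Algorithms

There are two obstacles. First, an agent that changes its mind cannot know when the others will be active. If agents check for news at a constant rate $\varepsilon$, the checks cost $\varepsilon T$ and each change can cost $1/\varepsilon$. This is too much for the roughly $\sqrt T$ changes that adversarial learning requires. Agents must instead check often only when they are close to changing their minds.

Second, closeness to a decision threshold then affects what the agents observe. This feedback could keep them near the threshold. `Ladder` removes it twice: learners are arranged so that none affects its own data, and each threshold is split into scales so that no scale affects a coarser one.

Repeat policies if necessary so that $N=2^d\ge2$. Let $L=\lceil C_0\log(2MNT)\rceil$ for a large absolute constant $C_0$, and let $B$ be the least power of two with $B\ge ML^4$. If $T<6Nd$, the agents follow any policy in $\Pi$. Assume from now on that $T\ge6Nd$.

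### 4.1 Ladder-Based Learning Policy

A *rule* $a$ gives each agent a recommended arm, computed from that agent's state before the round. Let $r_t^{(m)}(a)$ be the reward agent $m$ would receive in round $t$ if all active agents followed their recommendations. Put $V(a)=\mathbb E\sum_{t,m}r_t^{(m)}(a)$. This value includes all losses from inconsistent recommendations.

Section 4.2 defines a *combiner* $\mathrm{Comb}(a,b,\gamma)$. It uses a fraction $3\gamma$ of the rounds and produces a rule that loses at most $1$ against $a$ and about $\sqrt{T/\gamma}$ against $b$.

Let $I$ be the largest integer with $6Nd\,2^I\le T$, and put $\gamma_i=2^i/T$.

**Algorithm 1: `Ladder`**

1. Place the policies of $\Pi$ on $N$ wires, as rules $a_w$ for $w\in\{0,1\}^d$.
2. For each stage $i=0,\dots,I$ and each $l=1,\dots,d$, add a layer of $N$ combiners. The new rule on wire $w$ is $\mathrm{Comb}(a_w,a_{w\oplus e_l},\gamma_i)$, with both inputs taken from the preceding layer.
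3. In each round, independently draw a round type from the seed. For each combiner $\mathrm{Comb}(a,b,\gamma)$, the round is its *$a$-round*, its *$b$-round* or its *signal round*, each with probability $\gamma$. In these rounds, run Algorithm 2 for that combiner only.
4. With the remaining probability, follow the last rule on wire $0$.

The probabilities in step 3 sum to $3Nd\sum_i\gamma_i\le1$.

### 4.2 Multiscale Communication Protocol

Fix a combiner $c=\mathrm{Comb}(a,b,\gamma)$. Let $J\ge0$ be the least integer with $B^J\ge\sqrt{\gamma T}$. Define scales, step sizes, flow rates and a drift:
$$h_j=B^{J+13-j},\qquad s_j=h_{j+2},\qquad \lambda_j=B(1+1/L)^{J-j},\qquad \kappa=B^{-J}.$$
The *levels* are $j=0,\dots,J$. For large $C_0$ we have $J+1\le1+\log_2h_0\le L$, so $B\le\lambda_j\le3B$.

**Registers.** The seed provides independent variables $u_0,\dots,u_J$, where $u_j$ has the Laplace density $e^{-|u|/h_j}/(2h_j)$. Agent $m$ keeps registers $\xi_m^0,\dots,\xi_m^J$. Initially $\xi_m^0=-3Lh_0$ and the others are zero. Put
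$$v_m^j=\sum_{i\le j}\xi_m^i-\sum_{i<j}u_i,\qquad y_m=v_m^J-u_J.$$
**The rule $c$ tells agent $m$ to follow $b$ if $y_m>0$, and $a$ otherwise.**

**Triggers.** Agent $m$ is *open* at level $j$ if $j=0$ or $|v_m^j|\le3Lh_j$. It is *alert* at level $j$ if $j\le5$ or $|v_m^j|\le B^5h_j$. Every open agent is alert.

**Quantization.** Let $\mathrm{clip}(x,h)$ be the projection of $x$ onto $[-h,h]$. At level $j$, agent $m$ has a *coarse label* $p$ and a *fine label* $f$:
$$p=\Big\lfloor \frac{\mathrm{clip}(v_m^j,3Lh_j)}{s_j}\Big\rfloor,\qquad 
f=\begin{cases}\lfloor\xi_m^{j+1}/s_j\rfloor&\text{if $j<J$ and $m$ is open at level $j+1$},\\ \bot&\text{otherwise.}\end{cases}$$
The protocol keeps $|\xi_m^j|\le h_j/L$ for $j\ge1$. Hence $(p,f)$ lies in
$$\mathcal Q=\{-3LB^2,\dots,3LB^2\}\times\{\bot,-B,\dots,B\},\qquad|\mathcal Q|\le B^4.$$

**Tickets.** A *ticket* names a level $j$, a *giver* $m$, a *taker* $m'\ne m$, and guesses $(p,f),(p',f')\in\mathcal Q$ for their respective labels, subject to $p\ge p'+4$. It is *absorbing* if $f,f'\ne\bot$ and $f<f'$.

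For each combiner and round, the seed independently selects each level-$j$ ticket with probability $\lambda_j/s_j$, and a blank ticket otherwise. The level-$j$ tickets have total probability at most $3M^2B^9/s_j\le B^{11}/(2s_j)$. Since $s_J=B^{11}$, this is a valid distribution.

**Algorithm 2: $\mathrm{Comb}(a,b,\gamma)$ for agent $m$**

- **$a$-round.** Follow $a$ and add $-r_t^{(m)}-\kappa$ to $\xi_m^0$.
- **$b$-round.** Follow $b$ and add $r_t^{(m)}-\kappa$ to $\xi_m^0$.
- **Signal round.** If the ticket is blank, follow $a$. Otherwise let $j$ be its level. An active agent does the following.
  1. If it is named on the ticket, is open at level $j$, and has exactly the guessed labels, it *responds* by pulling arm 1.
  2. Otherwise it pulls arm 2 if it is alert at level $j$, and follows $a$ if it is not.
  3. If it responds and observes a collision, it adds $-s_j$ to $\xi_m^j$ as giver, or $+s_j$ as taker. For an absorbing ticket it also adds the opposite amount to $\xi_m^{j+1}$.
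  4. It replaces each $\xi_m^i$, $i\ge1$, by $\mathrm{clip}(\xi_m^i,h_i/L)$.

An inactive agent applies the $-\kappa$ updates when it wakes, since the seed determines them.

If both named agents respond, they collide and both update. We call this a *true transfer*. If just one responds and it collides with an agent that is not alert, we call the update a *false transfer*. A responder cannot tell the two apart.

### 4.3 Theoretical Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, for every class of $N$ joint policies and all activation and reward sequences, `Ladder` satisfies*
$$R(T)\le C\,M^{16}\log^{64}(2MNT)\,\sqrt{NT}.$$

**Corollary 2.** *The following bounds hold for distributed agents.*

*(i) Against the best fixed assignment, $R(T)\le \mathrm{poly}(M,\log KT)\,K^{M/2}\sqrt T$. This includes independent activations with unknown, unequal probabilities.*

*(ii) In the periodic model of Zhou et al. (2025), suppose the periods are unknown but at most $\Theta$, and the phases are unknown. The regret against the $|\mathcal M(t)|$ arms of highest mean in each round is at most $\mathrm{poly}(M,\log K\Theta T)\,(\Theta^2K)^{M/2}\sqrt T$, regardless of the gaps.*

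**Proof Sketch of Theorem 1.** A combiner's gain over $a$ is tracked by $\sum_m\max(y_m,0)$. When two active agents disagree substantially, transfers lower this potential, and the decrease pays for the disagreement. The registers up to level $j$ are independent of $u_j,\dots,u_J$. Consequently, near-threshold states are rare, signaling is cheap, and substantial disagreements also pay for marginal disagreements and false transfers.

In the ladder, the best policy loses almost nothing along its own wire. Each stage then brings every wire within about $\sqrt{T/\gamma_i}$ of that wire. This makes it affordable to sample all wires twice as often in the next stage.

**Remark.** The exponent of $T$ is optimal, since one always-active agent faces an ordinary adversarial bandit (Auer et al. 2002). The polynomial factors have not been optimized. A shared seed of $O(\log MKT)$ bits suffices (Section 7.1).

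## 5 The Cost of Decentralization

The bound in Corollary 2(i) is exponential in $M$. We now show that this is unavoidable, and that asynchrony alone causes it.

### 5.1 Setups

Arms 1 and 2 always pay $1$ to an agent that is alone on them, and all other arms pay $0$. The agents know this, so only the activations are unknown. The benchmark is the best fixed assignment.

A *central controller* chooses an assignment before each round, without seeing $\mathcal M(t)$, and afterwards pools all observations. It then knows $\mathcal M(t)$, and hence the reward in $[0,2]$ of every assignment. Exponential weights gives it regret at most $\sqrt{2MT\log K}$ on every activation sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

### 5.2 Theorem

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for $M\ge512$, $K\ge2$ and $T\ge2^{CM}\log^3K$. For every distributed algorithm, even with unlimited shared randomness, some activation sequence gives*
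$$R(T)\ge\frac{2^{\lfloor M/256\rfloor}}{480}\sqrt T.$$

**Proof Sketch of Theorem 3.** Agents form couples that are often active together, so each couple must occupy both paying arms. Occasional larger active sets have a weak parity bias, which determines the best orientation of the couples. A controller sees these sets and can estimate the bias. Distributed agents can describe them to one another only by misplacing a couple, at a cost. Estimating the bias this way takes more messages than they can afford.

## 6 Conclusion

Under arbitrary asynchrony, decentralization costs no power of the horizon, but it costs a factor exponential in the number of agents. For fixed $K$, Theorems 1 and 3 match up to logarithms and the base of the exponential.

`Ladder` establishes a rate and is not a practical protocol: it stores $\tilde O(N)$ registers per agent and has large polynomial factors. It also needs a common clock, a shared seed and collision feedback. Whether these can be removed is open. So is polynomial dependence on $M$ when the benchmark is restricted to matchings, a case that Theorem 3 does not cover.

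## 7 Supplementary Materials

### 7.1 Proof for `Ladder`

Throughout, $C$ denotes absolute constants that do not depend on $C_0$. A term is *negligible*, written $\mathrm{negl}$, if it is at most $(BT)^Ce^{-L}$. For large $C_0$, such terms total at most $1/T$.

Until the proof of Theorem 1, fix a combiner $c=\mathrm{Comb}(a,b,\gamma)$. Quantities at time $t$ are evaluated before round $t$, so they are independent of that round's type and ticket. We often omit $t$.

Let $\mathcal E$ be the event that $|u_j|\le Lh_j$ for all $j$. Then $\mathbb P(\mathcal E^c)\le Le^{-L}$. Registers change by at most $h_0$ per round, so updates on $\mathcal E^c$ contribute negligibly. On $\mathcal E$ we have $|y_m-v_m^j|\le2Lh_j$. For $j\ge1$ this gives
$$\text{open at }j\ \Rightarrow\ |y_m|\le5Lh_j\ \text{ and }\ |v_m^{j-1}|\le3Lh_{j-1};\qquad \text{not open at }j\ \Rightarrow\ |y_m|>Lh_j.\tag{1}$$

Call a pair $\{m,m'\}$ *split* if $y_m$ and $y_{m'}$ have opposite signs and
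$$\min(|y_m|,|y_{m'}|)\ge\tfrac1{16}\max\big\{h_{J+1},\ \min(|y_m-y_{m'}|,h_0)\big\}.$$
Define
$$\Phi=\sum_m(y_m)_+,\qquad \Gamma=\sum_{t=1}^T\ \sum_{\{m,m'\}\subseteq\mathcal M(t)}\mathbb P(\{m,m'\}\text{ is split at time }t).$$

**Lemma 4 (Coarse levels ignore fine noise).** *There is a random element $\omega$, independent of $(u_0,\dots,u_J)$, such that for every $j$ and $t$ the registers $\xi^{\le j}$ of all agents at time $t$ are functions of $\omega,u_0,\dots,u_{j-1}$.*

*Proof.* A combiner updates only in its own rounds, in which actions depend only on that combiner and earlier layers. So the recommendations of $a$ and $b$ are functions of the round types and the randomness of earlier layers. Call this collection $\omega_0$.

Identify the set of fine labels with a cyclic group. In each nonblank ticket of $c$, replace the two guessed fine labels by their differences from the named agents' current fine labels. Given $\omega_0$, all the $u_j$ and the earlier tickets, this is a bijection of tickets. It preserves their law, because a ticket's probability does not depend on its fine entries. The modified tickets are therefore i.i.d. and independent of $\omega_0$ and the $u_j$. Let $\omega$ consist of $\omega_0$ and the modified tickets.

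Now induct on $t$. Updates in $a$-rounds and $b$-rounds are determined by $\omega_0$. A ticket of level $l>j$ does not change $\xi^{\le j}$.

For a ticket of level $l\le j$, the triggers and coarse labels depend only on $v^l$. A fine guess is correct exactly when its modified entry is zero. So $\omega$ and $u_{<j}$ determine all actions and collisions. Whether the ticket is absorbing affects $\xi^{\le j}$ only if $l<j$. In that case the true fine labels are functions of $\xi^{\le j}$ and $u_{<j}$, so the original ticket is determined too. Finally, clipping acts on each register separately. ∎

**Lemma 5 (Anti-concentration).** *At every time, and for all $m\ne m'$:*

*(a) If $0<\delta\le h_0$, then $\mathbb P(|y_m|\le\delta)\le C(\delta/h_0)\,\mathbb P(y_m>0)$.*

*(b) If $\Delta\in[h_{J+1},h_0]$ is a power of two and $0<\delta\le\Delta$, then*
$$\mathbb P(|y_m|\le\delta,\ |y_m-y_{m'}|\ge\Delta)\le C(\delta/\Delta)\,\mathbb P(\{m,m'\}\text{ is split}).$$

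*Proof.* Put $Y^j=\sum_{i\le j}\xi_m^i-\sum_{i=0}^Ju_i$, so that $Y^J=y_m$. Fix a level $l$ and an event $\mathcal A$ determined by $\xi^{\le l}$.

For $j>l$, condition on $\omega$ and all $u_i$ with $i\ne j$. By Lemma 4, this fixes $\xi^{\le j}$ and $\mathcal A$. Then $Y^j$ and $Y^{j-1}$ are Laplace variables of scale $h_j$ whose centers differ by at most $h_j/L$. Their densities are within a factor $e^{1/L}$. Multiplying over $j$, the probabilities $\mathbb P(y_m\in H,\mathcal A)$ and $\mathbb P(Y^l\in H,\mathcal A)$ are within a factor $e$ for every interval $H$.

Next condition on $\omega$ and all $u_i$ with $i\ne l$. This fixes $\mathcal A$, and the density of $Y^l$ varies by a factor at most $e^2$ on $[-h_l,h_l]$. Hence, for intervals $H,H'\subseteq[-h_l,h_l]$,
$$\mathbb P(y_m\in H,\mathcal A)\le e^4\frac{|H|}{|H'|}\,\mathbb P(y_m\in H',\mathcal A).\tag{2}$$
Part (a) follows with $l=0$, $H=[-\delta,\delta]$ and $H'=(0,h_0]$.

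For (b), put $D=y_m-y_{m'}$ and $D^l=v_m^l-v_{m'}^l$. We treat $D\ge\Delta$; the other sign is symmetric. For a power of two $\Delta'\in[\Delta,h_0)$, choose $l$ with $h_{l+1}\le\Delta'<h_l$. Then $|D-D^l|\le4h_{l+1}/L\le\Delta'/8$.

The event $\mathcal A=\{7\Delta'/8\le D^l\le17\Delta'/8\}$ therefore contains $\{\Delta'\le D<2\Delta'\}$ and implies $3\Delta'/4\le D\le9\Delta'/4$. On $\mathcal A$, the pair is split whenever $y_m\in H'=[\Delta'/4,\Delta'/2]$. By (2),
$$\mathbb P(|y_m|\le\delta,\ \Delta'\le D<2\Delta')\le8e^4(\delta/\Delta')\,\mathbb P(\{m,m'\}\text{ is split}).$$
The range $D\ge h_0$ is handled in the same way, with $l=0$, $\Delta'=h_0$ and $\mathcal A=\{D^0\ge7h_0/8\}$. Summing over $\Delta'$ proves (b). ∎

**Lemma 6 (True transfers).** *Before clipping, a true transfer preserves $\sum_my_m$. On $\mathcal E$ it does not increase $\Phi$. The expected total decrease of $\Phi$ due to true transfers is at least $\gamma B\Gamma-\mathrm{negl}$.*

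*Proof.* An absorbing transfer changes no $y_m$. Any other true transfer of level $j$ moves $s_j$ from the giver's $y_m$ to the taker's $y_{m'}$. By convexity it does not increase $\Phi$ if $D=y_m-y_{m'}\ge s_j$. The coarse labels ensure $v_m^j-v_{m'}^j\ge3s_j$. There are three cases.

- If $j=J$, then $D\ge3s_j$.
- If both agents are open at level $j+1$, then $f\ge f'$, so $\xi_m^{j+1}-\xi_{m'}^{j+1}>-s_j$. The finer registers contribute at most $4h_{j+2}/L\le s_j$ in absolute value. Thus $D\ge s_j$.
- Otherwise, by (1), one agent has $|y|>Lh_{j+1}$. Also $D\ge-h_{j+1}$. If $D<s_j$, both values have the same sign and magnitude at least $s_j$, so $\Phi$ is unchanged.

Now work on $\mathcal E$ and take an active split pair with $y_m>0>y_{m'}$. Let $j$ be the largest level at which both are open. Then $\min(y_m,-y_{m'})\ge h_{j+1}/16$. For $j=J$ this is part of the definition, and for $j<J$ it holds because (1) gives $D>h_{j+1}$.

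Put $\bar u=\sum_{i\ge j}u_i$, so $|\bar u|\le2Lh_j$. Each agent's registers finer than $j$ sum to at most $2h_{j+1}/L$ in absolute value. Hence $v_m^j\ge\bar u+3s_j$ and $v_{m'}^j\le\bar u-3s_j$. Both of these bounds lie in $[-3Lh_j,3Lh_j]$, so the coarse labels differ by at least 4.

Some level-$j$ ticket therefore matches both agents. It is not absorbing, since one fine label is $\bot$. It is used with probability $\gamma\lambda_j/s_j$ and lowers $\Phi$ by exactly $s_j$. Different pairs have different tickets, and $\lambda_j\ge B$. ∎

Let $F$ be the sum of the step sizes of all false transfers. Let $G$ be the total absolute change in the registers caused by clipping.

**Lemma 7 (False transfers).** $\mathbb EF\le CML^2\gamma\Gamma+\mathrm{negl}$.

*Proof.* A false transfer by $m$ at level $j$ requires that $m$ is open and some active $m''$ is not alert. Thus $j\ge6$, and on $\mathcal E$,
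$$|y_m|\le5Lh_j,\qquad|y_m-y_{m''}|\ge B^5h_j/2.$$
By Lemma 5(b), this has probability at most $CLB^{-5}\,\mathbb P(\{m,m''\}\text{ is split})$.

In any state, agent $m$ responds to at most $2MB^4$ tickets of level $j$. Each is used with probability $\gamma\lambda_j/s_j$ and has step $s_j$. Their conditional expected contribution to $F$ in one round is at most $6\gamma MB^5$. Sum over rounds, active pairs and the at most $L$ levels. ∎

**Lemma 8 (Clipping).** $\mathbb EG\le4\,\mathbb EF+\mathrm{negl}$.

*Proof.* Work on $\mathcal E$. Fix $j\ge1$, write $\xi=(\xi_m^j)_m$, and put $\beta=1/(4Ls_{j-1})$. For $S\subseteq[M]$ define
$$Z_S=\exp\Big(\beta\sum_{m\in S}\xi_m-2L|S|(M+1-|S|)\Big),\qquad Z=\sum_SZ_S,\qquad\psi(\xi)=\beta^{-1}\log Z.$$
The potential $\Psi_j=\psi(\xi)+\psi(-\xi)$ is nonnegative because $Z_\emptyset=1$. Initially it is at most $2\beta^{-1}Me^{-2L}$, which is negligible.

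*False transfers.* We have $\partial_m\psi=\sum_{S\ni m}Z_S/Z\in[0,1]$, so $|\partial_m\Psi_j|\le1$. A false transfer alters at most two registers. False transfers therefore raise $\sum_j\Psi_j$ by at most $2F$ in total.

*Clipping.* For $m\notin S$,
$$Z_{S+m}/Z_S=\exp\big(\beta\xi_m-2L(M-2|S|)\big).\tag{3}$$
Moreover, $\beta h_j/L=B/(4L^2)\ge2L(M+1)$. So $\partial_m\psi\ge3/4$ when $\xi_m\ge h_j/L$, and $\partial_m\psi\le1/4$ when $\xi_m\le-h_j/L$. Clipping by an amount $x$ therefore lowers $\Psi_j$ by at least $x/2$.

*True transfers.* We show that in every state their expected contribution to $\Psi_j$ is at most a negligible amount. Fix an active pair with $\xi_m\le\xi_{m'}$. Put $Z_-=\sum_SZ_{S+m}$ and $Z_+=\sum_SZ_{S+m'}$, summing over sets $S$ that contain neither agent.

By (3), $Z_{S+m}Z_{S+m'}=e^{-4L}Z_SZ_{S+m+m'}$. The ratio $Z_{S+m'}/Z_{S+m}=e^{\beta(\xi_{m'}-\xi_m)}$ does not depend on $S$. It follows that
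$$Z_-\le\sqrt{Z_-Z_+}=\sum_S\sqrt{Z_{S+m}Z_{S+m'}}\le e^{-2L}Z.$$
Moving a signed amount $\delta$ from $\xi_m$ to $\xi_{m'}$ raises $\psi(\xi)$ by at most
$$\frac{Z_+(e^{\beta\delta}-1)+Z_-(e^{-\beta\delta}-1)}{\beta Z}.$$
Here $|\beta\delta|\le1/(4L)$, so the $Z_-$ term is negligible. If $\xi_{m'}-\xi_m\le2L/\beta$, then $Z_+\le e^{-L}Z$ and the other term is negligible as well. The same reasoning applies to $\psi(-\xi)$ with the two agents exchanged, and its remaining term has the same factor $e^{\beta\delta}-1$.

It remains to show that $\mathbb E[e^{\beta\delta}-1]\le0$ when $\xi_{m'}-\xi_m>2L/\beta=8L^2s_{j-1}$. The expectation is over the ticket, and $\delta=0$ unless this pair makes a true transfer.

Only level-$j$ tickets and absorbing level-$(j-1)$ tickets change $\xi$. At most one ticket of each level matches both agents. An absorbing level-$(j-1)$ ticket raises the smaller of their two registers, so it has $\delta=-s_{j-1}$. A positive $\delta$ can thus arise only from a level-$j$ ticket with giver $m$, and then $\delta=s_j$.

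Suppose both agents would respond to such a ticket. Then both are open at level $j$, and
$$v_m^{j-1}-v_{m'}^{j-1}=(v_m^j-v_{m'}^j)+(\xi_{m'}-\xi_m)>8L^2s_{j-1}.$$
By (1), both are open at level $j-1$ and their coarse labels there involve no clipping. Their fine labels at that level satisfy $f<f'$. So both would also respond to an absorbing level-$(j-1)$ ticket. The two tickets together contribute
$$\frac{\lambda_j}{s_j}(e^{\beta s_j}-1)+\frac{\lambda_{j-1}}{s_{j-1}}(e^{-\beta s_{j-1}}-1)\le\beta\lambda_j\Big[1+\frac1{4L}-\Big(1+\frac1L\Big)\Big(1-\frac1{8L}\Big)\Big]\le0.$$

Summing the three kinds of change over levels and rounds gives $0\le2\,\mathbb EF-\frac12\mathbb EG+\mathrm{negl}$. ∎

**Lemma 9 (Combiner guarantee).** *Every combiner $c=\mathrm{Comb}(a,b,\gamma)$ satisfies*
$$V(c)\ge V(a)-1,\qquad V(c)\ge V(b)-B^{15}\sqrt{T/\gamma}.$$
*The expected reward lost in its signal rounds, relative to following $a$, is at most $B^7\sqrt{\gamma T}$.*

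*Proof.* Define
$$W=\mathbb E\sum_{t,m}\mathbf 1\{y_{m,t}>0\}\big(r_t^{(m)}(b)-r_t^{(m)}(a)\big),$$
$$\Sigma=\sum_{t,m}\mathbb P(y_{m,t}>0),\qquad \Sigma'=\sum_{t,m}\mathbb P(|y_{m,t}|\le h_{J+1}).$$
Since $h_{J+1}/h_0=\kappa/B$, Lemma 5(a) gives $\Sigma'\le C\kappa\Sigma/B$.

*Disagreement.* If all active agents make the same choice between $a$ and $b$, then $c$ earns exactly the reward of that rule. Suppose instead that two active agents have $y_m>0\ge y_{m'}$, and put $D=y_m-y_{m'}$.

If $D\le h_{J+1}$, then $|y_m|\le h_{J+1}$. Otherwise let $\Delta$ be the largest power of two not exceeding $\min(D,h_0)$. Either the pair is split, or one of its members has $|y|\le\Delta$. There are at most $L$ possible values of $\Delta$. By Lemma 5(b), the expected number of rounds with disagreement is at most $\Sigma'+CL\Gamma$. Each costs at most $M$, so
$$V(c)-V(a)\ge W-M(\Sigma'+CL\Gamma).\tag{4}$$

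*Potential.* In an $a$-round or $b$-round, $y_m$ changes by some $g$ with $|g|\le2$, and
$$(y_m+g)_+-(y_m)_+\le g\,\mathbf 1\{y_m>0\}+2\cdot\mathbf 1\{|y_m|\le2\}.$$
Initially $\mathbb E\Phi\le M\sum_j\mathbb E(|u_j|-Lh_j)_+$, which is negligible. False transfers and clipping raise $\Phi$ by at most $F+G$. With Lemma 6,
$$\mathbb E\Phi_{T+1}\le\gamma W-2\gamma\kappa\Sigma+4\gamma\Sigma'-\gamma B\Gamma+\mathbb E(F+G)+\mathrm{negl}.\tag{5}$$

Lemmas 7 and 8 give $\mathbb E(F+G)\le CML^2\gamma\Gamma+\mathrm{negl}$. Since $B\ge ML^4$, the term $\gamma B\Gamma$ covers both $CML\gamma\Gamma$ and $2\,\mathbb E(F+G)$, up to a negligible amount. Likewise $2\kappa\Sigma\ge(M+4)\Sigma'$. Combining (4) and (5), and using $\mathrm{negl}\le1/T\le\gamma$, we obtain
$$\gamma\big(V(c)-V(a)\big)\ge\mathbb E\Phi_{T+1}+\mathbb E(F+G)-\gamma.\tag{6}$$
This proves the first inequality.

True transfers preserve $\sum_my_m$, and each $u_j$ has mean zero. Hence
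$$\mathbb E\Phi_{T+1}\ge\mathbb E\sum_my_{m,T+1}\ge\gamma\big(V(b)-V(a)\big)-2\gamma\kappa MT-3MLh_0-\mathbb E(F+G).$$
Substitute this into (6). Since $\kappa\le(\gamma T)^{-1/2}$ and $h_0\le B^{14}\sqrt{\gamma T}$, the second inequality follows.

*Signal cost.* In a signal round, everyone follows $a$ unless some agent is alert at the ticket's level. The ticket has level $j$ with probability at most $B^{13}/h_j$.

Some agent is alert at level $j$ with probability at most $CMB^5h_j/h_0+\mathrm{negl}$. This is trivial for $j\le5$. For $j\ge6$, an alert agent has $|y_m|\le2B^5h_j\le h_0$ on $\mathcal E$, and Lemma 5(a) applies. Since $h_0\ge B^{13}\sqrt{\gamma T}$, the expected loss is at most
$$M\cdot\gamma T\cdot L\cdot CMB^{18}/h_0+\mathrm{negl}\le B^7\sqrt{\gamma T}.\qquad∎$$

**Proof of Theorem 1.** If $T<6Nd$, then $R(T)\le MT\le M\sqrt{6NdT}$. Otherwise let $\pi^*$ be a best policy, and call $V(\pi^*)-V(a)$ the *deficit* of a rule $a$.

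Take any rule at or after the end of stage $i$. A path through the ladder leads to it from $\pi^*$ and changes wire only during stage $i$, at most $d$ times. By Lemma 9, a step along a wire loses at most $1$, and a change of wire in stage $i$ loses at most $B^{15}T2^{-i/2}$. There are at most $dL$ layers. The deficit is therefore at most
$$dL+dB^{15}T2^{-i/2}\le2dB^{15}T2^{-i/2}.$$
Consequently, every input to a stage-$i$ combiner has deficit at most $3dB^{15}T2^{-i/2}$. For $i=0$ this follows from the trivial bound $MT$.

Each round's type is independent of all recommendations for that round. The regret thus splits into $R^{\mathrm{explo}}$, the average deficit of the rules selected, and $R^{\mathrm{comm}}$, the additional loss in signal rounds. Each stage has $Nd$ combiners, so
$$R^{\mathrm{explo}}\le\sum_{i=0}^INd\cdot3\gamma_i\cdot3dB^{15}T2^{-i/2}+2dB^{15}T2^{-I/2},\qquad R^{\mathrm{comm}}\le\sum_{i=0}^INd\,B^72^{i/2}.$$
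Because $T/(12Nd)<2^I\le T/(6Nd)$, the total is at most $Cd^{3/2}B^{15}\sqrt{NT}\le B^{16}\sqrt{NT}$. Finally, $B\le2ML^4$, and padding at most doubled $N$. ∎

**Proof of Corollary 2.** For random environments, condition on the activations and rewards, and use $\mathbb E\max_\pi V(\pi)\ge\max_\pi\mathbb EV(\pi)$. Part (i) is the case $N=K^M$.

In part (ii) the model has $M<K$. Index a policy by a period and a phase for each agent, together with an ordered list of $M$ distinct arms. In each round the policy gives the $i$-th listed arm to the $i$-th agent predicted to be active, and arm 1 to the others. There are at most $(\Theta^2K)^M$ such policies, and one of them attains the stated benchmark. ∎

**Short seeds.** We use Newman's (1991) argument, as Bubeck et al. (2020) did for synchronized agents. There are at most $2^{M(K+1)T}$ instances with rewards in $\{0,1\}$. By Hoeffding's inequality and a union bound, some list of $O(M^3KT^3)$ seeds has average regret within $1$ of the expected regret on all of them. The agents need share only a uniform index into this list.

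For general rewards, each agent privately replaces an observed reward by a Bernoulli variable with that mean. Each entry $X_t^{(m)}(k)$ is observed at most once. This is therefore the same as running on a random binary instance with the original means.

### 7.2 Proof for the Lower Bound

We use the following consequence of Hadar et al. (2019, Theorems 4 and 5; inequality (10) of the arXiv version).

**Lemma 10 (Hadar et al.).** *Alice holds $U_1,\dots,U_T$ and Bob holds $V_1,\dots,V_T$, where the $(U_t,V_t)$ are i.i.d. pairs of uniform signs with correlation $\varrho$. For any interactive protocol exchanging at most $\ell$ bits, the Kullback–Leibler divergence of the transcript's law under $\varrho$ from its law under correlation $0$ is at most $\varrho^2\ell$.*

By conditioning, the protocol may also use public randomness.

**Proof of Theorem 3.**

*The instance.* Let $n=\lfloor M/256\rfloor\ge2$. Form $2n$ *blocks*, each containing 64 *couples* of agents. The members of a couple are called $+$ and $-$. Any remaining agents are never active. Put
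$$\rho=\frac1{16n},\qquad\epsilon=\frac{8^n}{30\sqrt T}\le\frac14.$$
Draw an independent uniform sign $\sigma_{i,l}$ for each couple $l$ of each block $i$. Given $\sigma$, the rounds are i.i.d.:

- With probability $1-\rho$, one uniformly chosen couple is active.
- With probability $\rho$, the round is a *test*. Draw $(S,e)\in[64]^{2n}\times\{\pm1\}^{2n}$ with density $1-\epsilon\prod_ie_i\sigma_{i,S_i}$ relative to the uniform law. In each block $i$, activate member $e_i$ of couple $S_i$.

It suffices to bound the expected regret on this random instance from below.

*Regret in one round.* An agent's *plan* is the arm it would pull if active. Given all of the algorithm's random coins, the plans are determined by the past. A couple is *proper* if its members plan arms 1 and 2 in some order. Its orientation is $x_{i,l}=+1$ if member $+$ plans arm 1, and $x_{i,l}=-1$ otherwise. In a test, put
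$$z_i=e_ix_{i,S_i},\qquad\chi=-\prod_iz_i,\qquad w_1=\prod_{i\le n}x_{i,S_i}\sigma_{i,S_i},\qquad w_2=\prod_{i>n}x_{i,S_i}\sigma_{i,S_i}.$$
Then $(S,z)$ has density $1+\epsilon\chi w_1w_2$. Let $\mu_1,\mu_2$ be the means of $w_1,w_2$ under uniform $S$.

Suppose all couples are proper. The active agent of block $i$ then pulls arm 1 if $z_i=+1$, and arm 2 otherwise. A test pays $1$ if exactly one coordinate of $z$ differs from all the others, and $0$ otherwise. There are $4n$ such vectors, and each has $\chi=1$. The expected test reward is therefore $4n\,4^{-n}(1+\epsilon\mu_1\mu_2)$.

Now consider making an improper couple proper while keeping its orientation. This gains at least $(1-\rho)/(128n)$ from the rounds in which that couple alone is active. It loses at most $2\rho/64$ from tests. The net gain is at least $1/(256n)\ge1/M$. The conditional expected regret of round $t$ against the proper assignment with orientation $\sigma$ is thus at least
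$$\frac{\epsilon\,4^{-n}}4\,(1-\mu_{1,t}\mu_{2,t})+\frac1M\mathbf 1\{\text{some couple is improper in round }t\}.\tag{7}$$

Call a round *improper* if some couple is. For the analysis, define a *truncated run*, in which all agents switch to a fixed proper assignment after the $\lceil T^{2/3}\rceil$-th improper round. In this run let
$$\mathcal S=\Big\{\sum_t\mu_{1,t}^2\le20T\,64^{-n}\ \text{ and }\ \sum_t\mu_{2,t}^2\le20T\,64^{-n}\Big\}.$$
If truncation occurs, the nonnegative terms (7) of the original run sum to at least $T^{2/3}/M$. If it does not occur and $\mathcal S$ holds, they sum to at least $\epsilon4^{-n}T/8=2^n\sqrt T/240$. The first quantity is the larger for the stated range of $T$. It remains to prove that $\mathcal S$ has probability at least $1/2$.

*Three laws.* Let $P_0$, $P'$ and $P$ be the laws of the truncated run when, in each test, the conditional density of $(S,z)$ is respectively
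$$1,\qquad1+\epsilon\chi(w_1-\mu_1)(w_2-\mu_2),\qquad1+\epsilon\chi w_1w_2.$$
The true law is $P$. Under $P_0$ the plans are independent of $\sigma$, so $\mathbb E\mu_{1,t}^2=\mathbb E\mu_{2,t}^2=64^{-n}$. Markov's inequality gives $P_0(\mathcal S)\ge0.9$.

*From $P_0$ to $P'$.* Alice simulates the first $n$ blocks and Bob the others. The public randomness contains $\sigma$, all coins, the test times, the couples chosen in other rounds, and a uniform $z$ for each test.

In a test at time $t$, Alice draws her half of $S$ with density $1+\chi U_t(w_1-\mu_1)/2$. Bob draws his half with density $1+V_t(w_2-\mu_2)/2$. Each then sets $e_i=z_ix_{i,S_i}$ in their own blocks. Averaging over $(U_t,V_t)$ shows that the run has law $P'$ when $\varrho=4\epsilon$, and law $P_0$ when $\varrho=0$.

While all couples are proper, no communication is needed, because $z$ reveals the arms pulled by the other side. To find the next improper round, each party simulates ahead as though the other's couples remain proper, and announces its own first improper round. The earlier announcement is the true next improper round, and both simulations are correct up to it. If that round is a test, the parties exchange the arms pulled in it. They then repeat the procedure, reusing the same inputs and coins for later rounds.

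At the end, each party announces whether its half of $\mathcal S$ holds. By truncation, the protocol uses $O(T^{2/3}(\log T+n\log K))$ bits. Lemma 10 bounds the divergence between the two transcript laws by
$$O\big(64^nT^{-1/3}(\log T+n\log K)\big).$$
This is at most $0.02$ for the stated range of $T$. Pinsker's inequality gives $P'(\mathcal S)\ge0.8$.

*From $P'$ to $P$.* Include $\sigma$ and the algorithm's coins in the initial history. Stop before the first round whose plans would violate either inequality in $\mathcal S$. The stopped history determines whether $\mathcal S$ holds.

Under uniform $S$, the signs $w_1,w_2$ are independent, so
$$\mathbb E\big[w_1w_2-(w_1-\mu_1)(w_2-\mu_2)\big]^2=1-(1-\mu_1^2)(1-\mu_2^2)\le\mu_1^2+\mu_2^2.$$
The test density under $P$ is at least $1/2$. Bounding the divergence by the $\chi^2$-divergence, round $t$ contributes at most $2\epsilon^2(\mu_{1,t}^2+\mu_{2,t}^2)$ to $\mathrm{KL}(P'\|P)$. By the chain rule, the divergence of the stopped histories is at most $80\epsilon^2T64^{-n}=4/45$.

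Pinsker's inequality now gives $P(\mathcal S)\ge0.8-0.22>1/2$. The expected regret is therefore at least $2^n\sqrt T/480$, and some fixed activation sequence has regret at least this large. ∎

## References

- Ajtai, M.; Aspnes, J.; Naor, M.; Rabani, Y.; Schulman, L.; and Waarts, O. 1998. Fairness in scheduling. *Journal of Algorithms*.
- Alatur, P.; Levy, K. Y.; and Krause, A. 2020. Multi-player bandits: The adversarial case. *JMLR*.
- Arroues-Paykin, S.; Boursier, E.; and Perchet, V. 2026. Approximating optimal policies in heterogeneous asynchronous multi-player bandits. arXiv:2610.18514.
- Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Bonnefoi, R.; Besson, L.; Moy, C.; Kaufmann, E.; and Palicot, J. 2017. Multi-armed bandit learning in IoT networks: Learning helps even in non-stationary settings. *CROWNCOM*.
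- Boursier, E.; and Perchet, V. 2019. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.
- Boursier, E.; and Perchet, V. 2024. A survey on multi-player bandits. *JMLR*.
- Bubeck, S.; Li, Y.; Peres, Y.; and Sellke, M. 2020. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. *COLT*.
- Cesa-Bianchi, N.; Cesari, T.; and Monteleoni, C. 2020. Cooperative online learning: Keeping your neighbors updated. *ALT*.
- Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- Dakdouk, H. 2022. *Massive multi-player multi-armed bandits for Internet of Things networks*. PhD thesis, IMT Atlantique.
- Even-Dar, E.; Kearns, M.; Mansour, Y.; and Wortman, J. 2008. Regret to the best vs. regret to the average. *Machine Learning*.
- Fan, J.; Zhao, C.; Li, S.; and Wang, S. 2025. Decentralized asynchronous multi-player bandits. arXiv:2509.25824.
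- Gan, C. 2026. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688.
- Hadar, U.; Liu, J.; Polyanskiy, Y.; and Shayevitz, O. 2019. Communication complexity of estimating correlations. *STOC*. arXiv:1901.09100.
- Kalai, A.; and Vempala, S. 2005. Efficient algorithms for online decision problems. *JCSS*.
- Kapralov, M.; and Panigrahy, R. 2011. Prediction strategies without loss. *NeurIPS*.
- Newman, I. 1991. Private vs. common random bits in communication complexity. *Information Processing Letters*.
- Richard, H.; Boursier, E.; and Perchet, V. 2024. Constant or logarithmic regret in asynchronous multiplayer bandits with limited communication. *AISTATS*.
- Rosenski, J.; Shamir, O.; and Szlak, L. 2016. Multi-player bandits: A musical chairs approach. *ICML*.
- Sharfman, I.; Schuster, A.; and Keren, D. 2006. A geometric approach to monitoring threshold functions over distributed data streams. *SIGMOD*.
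- van der Hoeven, D.; Hadiji, H.; and van Erven, T. 2022. Distributed online learning for joint regret with communication constraints. *ALT*.
- Wang, P.-A.; Proutiere, A.; Ariu, K.; Jedra, Y.; and Russo, A. 2020. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*.
- Zhou, D.; Wang, X.; Yang, L.; and Gao, Y. 2025. Distributed algorithms for multi-agent multi-armed bandits with collision. arXiv:2510.06683.
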